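# The Minimax Regret of Budget-constrained CVaR Bidding in FTR Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast a price-taker can learn bidding prices and quantities in repeated financial transmission right (FTR) auctions. The objective is conditional value at risk (CVaR), and a budget limits the sum of price times quantity. Outcomes are independent, identically distributed and fully observed, unit profits are bounded, and each clearing price is at most $x$ with probability at most $Lx$. For $M$ FTR obligations, $N$ rounds and no minimum bidding price, the minimax regret has order $\sqrt N$ for $M=1$, $\sqrt{N\ln\ln N}$ for $M=2$, $N^{1-1/M}/M$ for $3\le M\le\ln N$, and $N\min\{1,\ln(1+M/\ln N)/\ln N\}$ for larger $M$. The upper and lower bounds match up to constants that depend only on $L$ and the confidence level. The main lower bound comes from a cascade of hedges that moves a loss into an event too rare to be observed. For FTR options, the regret is only $O(\sqrt{NM\ln(2M)})$.**

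***Index Terms*—Financial transmission rights, online learning, conditional value at risk, minimax regret, lower bounds.**

## I. Introduction

### A. Background

A bidder in an FTR auction submits a price and a quantity for each transmission path. If the bid clears, the bidder pays the clearing price and receives the congestion revenue of the path. This revenue can be negative for an FTR obligation, but not for an FTR option.

Chen *et al.* [1] proposed a two-level method for a bidder who does not know the distribution of these outcomes. A tree-based algorithm learns a price for each FTR, and a CVaR program then chooses quantities under a budget on price times quantity. Their regret analysis covers the unit profit of one FTR. It leaves open how well the resulting portfolio, or that of any other method, can perform.

The answer is governed by the form of the budget. Halving a bidding price doubles the quantity that the bidder may request. The budget therefore limits the auction payment, but not the liability of an obligation.

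### B. Related Work

Online learning in repeated single-item auctions was studied in [2]. The closest results to ours are those of Baltaoglu, Tong and Zhao [3], [4], who consider budgeted bidding with full observation and unit quantities. For any fixed number of goods they prove regret $O(\sqrt{N\ln N})$, also for a mean-variance objective, and they give a lower bound of order $\sqrt N$. Joint choice of prices and quantities with CVaR is treated in [5], [6] as an optimization problem over given scenarios.

The sensitivity of CVaR portfolios to sampling error is well known [7], [8]. Recently, [9] bounded the excess CVaR after $n$ samples by order $(d\ln n/n)^{\gamma/(1+\gamma)}$, for classes of pseudo-dimension $d$ with uniformly bounded moments of order $1+\gamma$. In [3], [4] and [9], the exponent of the rate does not depend on the dimension. These bounds do not apply to the model of [1], where only the first moment of the loss is bounded uniformly over portfolios.

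Our proofs use several known ideas. Hiding a large loss in a rare event goes back to Bahadur and Savage [10], and our cascade resembles the classical doubling strategy, carried out within one auction. We also use the CVaR formula of [11], standard testing inequalities [12], a maximal inequality from [13], and offset symmetrization [14].

### C. Scope and Contributions

The following results hold under Assumptions 1 and 2 of Section II.

First, without a minimum bidding price, every policy for $M\ge2$ obligations has worst-case regret at least $N^{1-1/M}/(19(M-1))$. Square-root regret is thus impossible from three obligations onward, even with full observation.

Second, we determine the minimax regret in this setting up to constants, for all $M$ and all $N\ge16$. It is $o(N)$ exactly when $\ln M=o(\ln N)$.

Third, we show that a fixed number of options admits square-root regret. A minimum bidding price restores that rate for a fixed number of obligations, but for $M\ge3$ the constant must grow polynomially as the minimum decreases.

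Section II gives the model and Section III the policy. Section IV states the results, Section V works through an example, and Section VI concludes. The proofs are in the appendices.

## II. Problem Modelling

### A. Preliminary

In each round, FTR $i\in\{1,\dots,M\}$ has a clearing price $\pi_i\in[0,1]$ and a unit profit $R_i\in[-1,1]$, which is its revenue minus $\pi_i$. This is the normalization of [1, Sec. III]. Options satisfy the further condition $R_i\ge-\pi_i$.

**Assumption 1.** *The vectors $(R,\pi)$ of different rounds are independent with a common unknown law $P$, called the market. The whole vector is revealed after each round.*

**Assumption 2.** *For a known $L\ge1$, $P(\pi_i\le x)\le Lx$ for all $i$ and $x\ge0$.*

Assumption 2 holds when each price has density at most $L$. Dependence among the coordinates of $(R,\pi)$ is unrestricted.

A *portfolio* $a=(Q,b)$ consists of quantities $Q_i\ge0$ and bidding prices $b_i\in[0,1]$ with
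$$\sum_{i=1}^M Q_ib_i\le1. \tag{1}$$
This is constraint (8) of [1], read as one budget shared among the FTRs and scaled to one. The profit is
$$X_a=\sum_{i=1}^M Y_i,\qquad Y_i=Q_iR_i\mathbb 1\{\pi_i\le b_i\}.$$

### B. Portfolio Problem

Fix a confidence level $\alpha\in(0,1)$ and put $\kappa=1/(1-\alpha)$. By [11], minimizing $\mathrm{CVaR}_\alpha(-X_a)$ is the same as maximizing
$$U(a)=\max_{t\in\mathbb R}V(a,t),\qquad V(a,t)=t-\kappa\,\mathbb E(t-X_a)_+ . \tag{2}$$
Let $U^*=\sup_aU(a)$. The empty portfolio shows that $U^*\ge0$. Assumption 2 and (1) give $\mathbb E|X_a|\le L$, so $-\kappa L\le U(a)\le L$.

A policy chooses $a_n$ from the outcomes before round $n$, possibly at random. The minimax regret is
$$\mathcal R(M,N)=\inf_{\text{policies}}\ \sup_P\ \sum_{n=1}^N\mathbb E\,[U^*-U(a_n)], \tag{3}$$
where $P$ ranges over the markets satisfying Assumption 2. Below, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $L$ and may change between occurrences.

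*Remark 1:* The benchmark $U^*$ optimizes prices and quantities together. Choosing prices first for unit profit, as in [1], can lose a constant in every round even when $P$ is known. Take $M=1$ with a uniform price. Let $R=1$ if $\pi\le(1+\alpha)/2$, and let $R$ be a small $\gamma>0$ otherwise. Unit profit is maximized at $b=1$, where $U\le(1+\gamma)/2$. Bidding $b=(1+\alpha)/2$ with $Q=1/b$ gives the larger value $1/(1+\alpha)$.

## III. Online Learning Approach with Quantity Caps

Put $\tau=L/\alpha$. A *plan* is a pair $z=(a,t)$ with $t\in[0,\tau]$ and $\min_iQ_i\le\tau$. Lemma 2 shows that nothing is lost by restricting (2) to plans.

When discussing one plan, we relabel the FTRs so that $Q_1\le\dots\le Q_M$, and write
$$f_z=(t-X_a)_+,\qquad S_j=\tau+\sum_{i\le j}Q_i,\qquad W_j=\sum_{k>j}b_k .$$
For $M\ge2$ and $\lambda\ge1$, define
$$H=4^M\tau\lambda^{M-2},\qquad \mathcal Z(\lambda)=\{z:\ S_{M-1}\le H,\ S_M\le\lambda H\}. \tag{4}$$

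Let $P_n$ be the empirical law of the first $n$ outcomes, and write $Pf$ and $P_nf$ for expectations. After $n<16$ observations, the *capped policy* submits the empty portfolio. After $n\ge16$ observations, it submits the portfolio of a plan $\hat z$ that maximizes $t-\kappa P_nf_z$ over the class in Table I. The policy does not need to know $N$.

TABLE I. CLASSES USED BY THE CAPPED POLICY

| Case | Class |
|---|---|
| $M=1$ | all plans |
| $M=2$ | $\mathcal Z(\lambda)$ with $\lambda=\sqrt{n/\ln\ln n}$ |
| $M\ge3$, $n\ge8^M$ | $\mathcal Z(\lambda)$ with $\lambda=n^{1/M}/8$ |
| $M\ge3$, $n<8^M$ | plans with $\max_iQ_i\le\tau\sqrt n$ |

## IV. Performance Assessment

### A. FTR Obligations

#### 1) Regret Analysis

**Theorem 1.** *Let $K,r\ge1$ be integers with $Kr\le M-1$, and let $\lambda\ge1$ satisfy $\lambda^{K+1}r^K\ge N$. There are two markets such that every policy has regret at least $N/(19K\lambda)$ in one of them. They have the same joint law of clearing prices, and each price is uniform on $[0,1]$. In particular, for every $\alpha\in(0,1)$, $M\ge2$ and $N\ge1$,*
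$$\mathcal R(M,N)\ge\frac{N^{1-1/M}}{19(M-1)}. \tag{5}$$

*Proof.* See Appendix A.

In these markets, one FTR has a loss that a second can partly hedge. That hedge creates a larger and rarer loss, which a third FTR hedges, and so on. Each step uses little budget because its bidding price is low. Whether the cascade is worthwhile depends on its last event, which the bidder is unlikely ever to see.

The next theorem shows that, for $M\ge3$, no family of markets is harder than these cascades by more than a constant factor.

**Theorem 2.** *For all $M\ge1$ and $N\ge16$, we have $c\,\Phi\le\mathcal R(M,N)\le C\,\Phi$, where*
$$\Phi=\begin{cases}\sqrt N,& M=1,\\[2pt] \sqrt{N\ln\ln N},& M=2,\\[2pt] N^{1-1/M}/M,& 3\le M\le\ln N,\\[2pt] N\min\Big\{1,\dfrac{\ln(1+M/\ln N)}{\ln N}\Big\},& M>\ln N.\end{cases}$$
*The capped policy attains the upper bound.*

*Proof.* See Appendix B for the lower bounds and Appendices C and D for the upper bounds.

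For $M=14$, the number of FTRs in the experiments of [1], the minimax regret grows as $N^{13/14}$. The factor $\sqrt{\ln\ln N}$ for $M=2$ has a different cause: a single hedge can be placed at any of order $\ln N$ price scales, all equally hard to evaluate.

#### 2) Computational Complexity

Rounding each $b_i$ down to an observed price or to zero preserves feasibility and the empirical objective. Once $b$ and the FTRs with the smallest and largest quantities are fixed, the maximization is a linear program. Hence $\hat z$ exists and can be found with at most $M^2(n+1)^M$ linear programs. This is polynomial for fixed $M$. We do not claim efficiency for large $M$.

### B. FTR Options and Minimum Bidding Prices

**Theorem 3.** *(a) If all $M$ FTRs are options, the minimax regret is at most $C\sqrt{NM\ln(2M)}$.*

*(b) Consider $M\ge2$ obligations and $0<\delta\le(1-\alpha)/(8(M-1))$. Suppose that every positive bidding price, of both the policy and the benchmark, must be at least $\delta$. Then the minimax regret $\mathcal R_\delta$ satisfies*
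$$c_M\min\Big\{N^{1-1/M},\ \sqrt N\,\delta^{-\frac{M-2}{2M-2}}\Big\}\le\mathcal R_\delta\le C_M\sqrt{N/\delta},$$
*where $c_M,C_M>0$ depend only on $M$, $\alpha$ and $L$.*

*Proof.* See Appendix E.

By Theorem 2 and part (a), obligations and options have different regret orders for every fixed $M\ge2$. Part (b) shows that, for $M\ge3$, much of the difficulty remains when bids are small but bounded away from zero.

## V. Numerical Example

Take $\alpha=0.9$, $M=4$, $K=3$, $r=1$ and $\lambda=4$ in the construction of Appendix A. The cascade portfolio is
$$Q=\left(\tfrac12,\,8,\,32,\,128\right),\qquad b=\left(1,\,\tfrac1{768},\,\tfrac1{3072},\,\tfrac1{12288}\right).$$
It uses $17/32$ of the budget. Table II lists its exact profits. The two markets differ only in state $E_4$.

TABLE II. PROFITS OF THE CASCADE PORTFOLIO

| State | Probability | Base FTR | Hedge 1 | Hedge 2 | Hedge 3 | Total |
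|---|---|---|---|---|---|---|
| $E_0$ | 47/960 | −0.5 | 0 | 0 | 0 | −0.5 |
| $E_1$ | 1/960 | −0.5 | 1 | 0 | 0 | 0.5 |
| $E_2$ | 1/3840 | 0.5 | −4 | 4 | 0 | 0.5 |
| $E_3$ | 1/15360 | 0.5 | 0 | −16 | 16 | 0.5 |
| $E_4$ | 1/61440 | 0.5 | 0 | 0 | 0 or −128 | 0.5 or −127.5 |
| other | remainder | 0.5 | 0 | 0 | 0 | 0.5 |

This portfolio has $U=1/96$ in the first market and $U=-1/96$ in the second. Moreover, any portfolio with positive $U$ in the first market loses at least as much in the second. In 200 monthly auctions, the horizon used in [1], state $E_4$ appears with probability below $0.4\%$.

## VI. Conclusion

Under Assumptions 1 and 2, we have determined the minimax regret of CVaR bidding on FTR obligations with budget (1). Making quantities decision variables changes the rate from about $\sqrt N$ to $N^{1-1/M}$ for each fixed $M\ge3$, and quantity caps attain this rate. These are worst-case statements, and the cascade markets use dependent prices and rare losses. The exact dependence on a minimum bidding price, and efficient policies for large $M$, remain open.

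## Appendix A. Proof of Theorem 1

If $T$ is an event of probability $1-\alpha$, then $(t-X_a)_+\ge(t-X_a)\mathbb 1_T$ in (2) gives the standard dual bound
$$U(a)\le\mathbb E[X_a\mid T]. \tag{6}$$

**Lemma 1.** *Suppose that markets $P_+$ and $P_-$ satisfy $U_+^*\ge\varepsilon$ and $U_+(a)+U_-(a)\le0$ for every $a$. If $P_+^N$ and $P_-^N$ are within total variation distance $\nu$, then every policy has regret at least $(1-\nu)N\varepsilon/2$ in one of them.*

*Proof.* Couple the two outcome sequences so that they agree with probability at least $1-\nu$, and give the policy the same internal randomness. When the sequences agree, so do the portfolios. Since $U_-^*\ge0$, the two regrets in each round then sum to at least $\varepsilon$. Otherwise both are nonnegative. ∎

*The markets.* Put
$$p_j=\frac{1-\alpha}{8K\lambda}(\lambda r)^{-(j-1)},\qquad 1\le j\le K+1 .$$
On an atomless state space, take disjoint events $E_0,\dots,E_{K+1}$. Let $E_0$ have probability $(1-\alpha)/2-p_1$, and let $E_j$ have probability $p_j$ for $j\ge1$. Their total probability is at most $5(1-\alpha)/8$, so they lie in an event $T$ of probability $1-\alpha$. For $1\le j\le K$, split $E_j$ into $r$ equally likely parts $E_{j,1},\dots,E_{j,r}$.

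The base FTR has unit profit $-1$ on $E_0\cup E_1$ and $+1$ elsewhere. Its price is uniform and independent of the state.

There are $Kr$ hedges, indexed by $(j,k)$ with $1\le j\le K$ and $1\le k\le r$. The unit profit of hedge $(j,k)$ is:

- $1/(2\lambda)$ on $E_{j,k}$;
- $-1/2$ on $E_{j+1}$, if $j<K$;
- $0$ on $E_{K+1}$ in market $P_+$ and $-1$ there in market $P_-$, if $j=K$;
- $0$ elsewhere.

The event $E_{j,k}\cup E_{j+1}$ has probability $\beta_j=p_j/r+p_{j+1}\le2p_j/r$. Given the state, the price of hedge $(j,k)$ is uniform on $[0,\beta_j]$ if this event occurs, and uniform on $(\beta_j,1]$ otherwise. Its unconditional law is therefore uniform on $[0,1]$.

Any remaining FTRs have unit profit zero and uniform prices. All prices are independent given the state.

*No portfolio is good in both markets.* We evaluate $\mathbb E[R\,\mathbb 1\{\pi\le b\}\mathbb 1_T]$ for each FTR and each bid $b$. For the base FTR it is zero, since $E_0\cup E_1$ is half of $T$. For a hedge with $j<K$ it is
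$$\min\{1,b/\beta_j\}\Big(\frac{p_j}{2\lambda r}-\frac{p_{j+1}}2\Big)=0 .$$
For $j=K$ it is $\pm\min\{1,b/\beta_K\}\,p_{K+1}/2$ in $P_\pm$. By (6), $U_+(a)+U_-(a)\le0$ for all $a$.

*A good portfolio in $P_+$.* Bid for quantity $1/2$ of the base FTR at price $1$. Bid for quantity $q_j=2\lambda(\lambda r)^{j-1}$ of each hedge $(j,k)$ at price $\beta_j$. Since $q_jp_j=(1-\alpha)/(4K)$, the hedges use budget $\sum_j rq_j\beta_j\le1/2$. Thus (1) holds.

On $E_1$ the profit is $-1/2+q_1/(2\lambda)=1/2$. On $E_j$ with $2\le j\le K$ it is
$$\frac12-\frac{rq_{j-1}}2+\frac{q_j}{2\lambda}=\frac12 .$$
It is $-1/2$ on $E_0$ and $1/2$ everywhere else. Hence
$$U_+^*\ge V(a,1/2)=\frac12-\kappa P_+(E_0)=\kappa p_1=\frac1{8K\lambda}.$$

The markets differ only on $E_{K+1}$, so we may take $\nu=1/8\ge Np_{K+1}$. Lemma 1 gives regret at least $7N/(128K\lambda)\ge N/(19K\lambda)$. For (5), take $r=1$, $K=M-1$ and $\lambda=N^{1/M}$. ∎

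## Appendix B. Lower Bounds in Theorem 2

We use three standard facts about the Kullback–Leibler divergence [12, Ch. 2]:

- Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$.
- The divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$.
- For every event $B$, data processing gives $P(B)\ln(1/P'(B))\le\mathrm{KL}(P\|P')+\ln2$.

*Case $3\le M\le\lceil\ln N\rceil$.* The bound follows from (5). If $M=\lceil\ln N\rceil$, both (5) and $\Phi$ have order $N/\ln N$.

*Case $M>\lceil\ln N\rceil$.* Put $m=\lceil\ln N\rceil$ and apply Theorem 1 with
$$r=\lfloor(M-1)/m\rfloor,\qquad\lambda=e,\qquad K=\lceil\ln N/\ln(er)\rceil\le m .$$
The regret is at least $cN\min\{1,\ln(er)/\ln N\}$. Since $M\le(r+1)m\le4r\ln N$, we have $1+M/\ln N\le(er)^2$. This gives the claim.

*Case $M=1$.* Let $\eta=1/(4\sqrt N)$, and let the price be uniform and independent of the state. In $P_\pm$, let $R=-1$ on an event of probability $(1-\alpha)(1\mp\eta)/2$, and $R=1$ elsewhere. Enlarge this event to a set of states $T$ of probability $1-\alpha$.

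By (6), $U_\pm(a)\le\pm\eta Qb$. Taking $Q=b=t=1$ gives $U_+^*\ge\eta$. The divergence per round is at most $8\eta^2$, so we may take $\nu=1/2$. Lemma 1 gives regret at least $\sqrt N/16$. Adding FTRs with unit profit zero extends this bound to every $M$.

*Case $M=2$.* By the previous case we may assume that $N$ is large. Put
$$J=\lfloor(\log_2N)/4\rfloor,\qquad\eta^2=\frac{\ln(J/8)}{4N}.$$
For large $N$, we have $J\ge128$ and $\eta\le2^{-J-1}$. Let $I_j=(2^{-j-1},2^{-j}]$ for $1\le j\le J$, and let $I_0=\varnothing$.

The two prices are independent and uniform. Independently of them, states $G_1,G_2,G_3$ have probabilities $(1-\alpha)/2$, $(1-\alpha)/2$ and $\alpha$. Let $R_1=-1$ on $G_1$ and $R_1=1$ elsewhere. Let $R_2=\pi_2$ on $G_1$ and $R_2=0$ on $G_3$. On $G_2$, market $P_j$ sets $R_2=-1$ with conditional probability $\pi_2-\eta\mathbb 1\{\pi_2\in I_j\}$, and $R_2=0$ otherwise.

With $T=G_1\cup G_2$, inequality (6) gives
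$$U_j(a)\le u_j(a):=\frac\eta2\,Q_2\,\big|I_j\cap[0,b_2]\big| .$$
By (1), $\sum_ju_j(a)\le\eta/2$.

For $j\ge1$, consider the portfolio $Q=(1/2,2^{j-1})$, $b=(1,2^{-j})$. Its profit is at most $1/2$ on $T$ and equals $1/2$ on $G_3$. Hence $U_j^*\ge V(a,1/2)=u_j(a)=\eta/8$. Also,
$$\mathrm{KL}(P_j\|P_0)\le\frac12\int_{I_j}\frac{\eta^2\,dx}{x(1-x)}\le\eta^2 .$$

Let $\hat a$ be the policy's portfolio in a uniformly random round, and let $B_j=\{u_j(\hat a)>\eta/16\}$. At most eight of these events occur together. So for some $j\ge1$, the event $B_j$ has probability at most $8/J$ in market $P_0$. Its probability in market $P_j$ is then at most
$$\frac{N\eta^2+\ln2}{\ln(J/8)}\le\frac12 .$$
The regret in $P_j$ is therefore at least $N\eta/32\ge c\sqrt{N\ln\ln N}$. ∎

## Appendix C. Auxiliary Lemmas

Write $\Delta(z)=U^*-V(z)$. This bounds the one-round regret of the portfolio of $z$, and $0\le\Delta(z)\le C$. Let $z^j$ be the plan obtained from $z$ by setting $Q_k=b_k=0$ for all $k>j$, in the order of increasing quantities.

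**Lemma 2.** *$U^*$ is the supremum of $V$ over plans.*

*Proof.* The zero plan has $V=0$, so it suffices to show that $V(a,t)>0$ makes $(a,t)$ a plan. From $V\le t$ we get $t>0$. From $V\le t-\kappa(t-L)$ we get $t<\tau$. If all $Q_i>\tau$, then $\sum_ib_i\le1/\tau$. With probability at least $1-L/\tau=1-\alpha$ no bid then clears, so $V\le t-\kappa(1-\alpha)t=0$. ∎

**Lemma 3.** *For every plan and $1\le j\le M$,*
$$V(z)-V(z^j)\le\kappa L\sum_{k>j}b_k\min\{S_j,Q_k\}\le\kappa LS_jW_j .$$

*Proof.* We have $f_{z^j}\le S_j$ and $f_z\ge0$. Therefore
$$f_{z^j}-f_z\le\min\Big\{S_j,\sum_{k>j}|Y_k|\Big\}\le\sum_{k>j}\min\{S_j,Q_k\}\mathbb 1\{\pi_k\le b_k\}.$$
Take expectations and use Assumption 2. ∎

The next lemma says that quantities cannot grow quickly unless the portfolio can be cut at small cost.

**Lemma 4.** *Let $\mu\ge1$ and $1\le j\le M$. If a plan has $S_iW_i\ge1/(M\mu)$ for all $1\le i<j$, then $S_j\le4^M\tau\mu^{j-1}$.*

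*Proof.* Since $S_1\le2\tau$, we may assume $m=j-1\ge1$. Summation by parts and (1) give
$$\sum_{i=1}^{M-1}(Q_{i+1}-Q_i)W_i=\sum_k(Q_k-Q_1)b_k\le1 .$$
All terms are nonnegative, so the hypothesis gives $\sum_{i\le m}(Q_{i+1}-Q_i)/S_i\le M\mu$. Also $S_{i+1}/S_i\le2+(Q_{i+1}-Q_i)/S_i$, because $Q_i\le S_i$. By the arithmetic-geometric mean inequality,
$$S_j\le2\tau\Big(2+\frac{M\mu}m\Big)^m\le2\tau(2\mu)^me^{M/2}\le4^M\tau\mu^m .\qquad∎$$

In the next two lemmas, the FTRs keep their original labels.

**Lemma 5.** *Consider a class of functions $h=f_z-(-Y_k-\rho)_+$, indexed by a Borel set of triples $(z,k,\rho)$ with $\rho\ge0$. If $|h|\le F$ throughout the class, then*
$$\mathbb E\sup_h|(P_n-P)h|\le C\sqrt{M\ln(2M)\,PF^2/n}.$$
*For $F=\tau+\min\{\Lambda,1/\min_i\pi_i\}$ with $\Lambda\ge1$, the right side is at most $C\sqrt{M^3\Lambda/n}$.*

Taking $\rho\ge Q_k$ covers the functions $f_z$ themselves.

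*Proof.* By [13, Thms. 2.6.7 and 2.14.1], a measurable class with envelope $F$, whose subgraphs have VC dimension at most $d$ with $d\ge1$, satisfies $\mathbb E\sup|(P_n-P)h|\le C_0\sqrt{d\,PF^2/n}$. Here $C_0$ is universal. Our classes are jointly Borel in the outcome and the parameters, which gives the required measurability.

To bound $d$, fix $m$ pairs $(\omega,s)$, each consisting of an outcome and a real number. There are at most $M(m+1)^M$ choices of $k$ and of the pattern of cleared bids. Given these, $u=t-X_a$ and $v=-Y_k-\rho$ at each outcome are affine in $(Q,t,\rho)\in\mathbb R^{M+2}$.

Whether $u_+-v_+>s$ is determined by the signs of $u$, $v$, $u-s$, $v+s$ and $u-v-s$. A collection of $5m$ affine functions on $\mathbb R^{M+2}$ has at most $(10m+1)^{M+2}$ sign patterns. Shattering thus requires
$$2^m\le M(m+1)^M(10m+1)^{M+2},$$
so $d\le CM\ln(2M)$.

For the last claim, $P(1/\min_i\pi_i>s)\le ML/s$. Integrating this tail gives $PF^2\le2\tau^2+4ML\Lambda$. ∎

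This envelope is useful because (1) implies
$$\sum_i|Y_i|\le\sum_i\frac{Q_ib_i}{\pi_i}\le\frac1{\min_i\pi_i}. \tag{7}$$

**Lemma 6.** *Let $l$ range over finitely many nonnegative integers, with $w_l>0$ and $\theta_l\in(0,1]$. Put $y_{k,l,b}=(-R_k-2^{-l})_+\mathbb 1\{\pi_k\le b\}$ and*
$$\Xi=\max_{k,l}\ \sup_{b\in[0,1]}\ w_l\big[(1-\theta_l)Py_{k,l,b}-P_ny_{k,l,b}\big].$$
*Then $\Xi\ge0$ almost surely. There are nonnegative random variables $\xi_{k,l}$ with $\Pr(\xi_{k,l}>x)\le e^{-x}$ such that*
$$\mathbb E\,\Xi\le\frac2n\,\mathbb E\max_{k,l}\frac{w_l}{\theta_l}\xi_{k,l}.$$

*Proof.* The choice $b=0$ gives $\Xi\ge0$. We symmetrize as in [14]. By Jensen's inequality, replacing $P$ by the empirical law of an independent sample can only increase $\mathbb E\,\Xi$. For paired values $y,y'$,
$$(1-\theta)y'-y=(1-\theta/2)(y'-y)-(\theta/2)(y'+y).$$
Swap each pair at random and separate the two samples. With independent uniform signs $\sigma_m$, this gives
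$$\mathbb E\,\Xi\le\frac2n\,\mathbb E\max_{k,l}\sup_b\ w_l\sum_{m=1}^n\big[(1-\theta_l/2)\sigma_m-\theta_l/2\big]y_{k,l,b}(\omega_m).$$

Fix $k$ and $l$, condition on the outcomes $\omega_m$, and sort them by $\pi_k$. For each $b$, the inner sum is a partial sum of the independent increments $\zeta_m=[(1-\theta_l/2)\sigma_m-\theta_l/2]y_m$, where $y_m=y_{k,l,1}(\omega_m)\in[0,1]$. These satisfy
$$\mathbb Ee^{\theta_l\zeta_m}\le\exp(\theta_l^2y_m^2/2-\theta_l^2y_m/2)\le1 .$$
Let $\xi_{k,l}$ be $\theta_l$ times the largest partial sum, including the empty one. The maximal inequality for nonnegative supermartingales gives $\Pr(\xi_{k,l}>x)\le e^{-x}$. ∎

## Appendix D. Upper Bounds in Theorem 2

Let $\hat z$ maximize the empirical objective over a fixed class $\mathcal Z$. The expected maximum is at least $\sup_{\mathcal Z}V$, so
$$\mathbb E\Delta(\hat z)\le\inf_{z\in\mathcal Z}\Delta(z)+\kappa\,\mathbb E\big[(P-P_n)f_{\hat z}\big]. \tag{8}$$
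For $M=1$, every plan has $f_z\le2\tau$. Lemmas 2 and 5 give $\mathbb E\Delta(\hat z)\le C/\sqrt n$.

### 1) The class $\mathcal Z(\lambda)$

Let $M\ge2$ and $\varepsilon=1/(M\lambda)$.

*Approximation.* Given a plan $z$, let $j\ge1$ be the first index with $S_jW_j<\varepsilon$. It exists because $W_M=0$. Apply Lemma 4 with $\mu=\lambda$. If $j<M$, it gives $S_j\le H$. If $j=M$, it gives $S_{M-1}\le H$ and $S_M\le\lambda H$. In both cases $z^j\in\mathcal Z(\lambda)$. By Lemmas 2 and 3,
$$\inf_{\mathcal Z(\lambda)}\Delta\le\kappa L\varepsilon. \tag{9}$$

*Separating the largest position.* Let $z\in\mathcal Z(\lambda)$. Put $l=0$ if $Q_M<2H$. Otherwise define the integer $l$ by $2^lH\le Q_M<2^{l+1}H$. In either case $2^l\le\lambda$. Set
$$\rho=2^{-l}Q_M,\qquad g_z=(-Y_M-\rho)_+,\qquad h_z=f_z-g_z .$$

Put $X'=\sum_{i<M}Y_i$, so that $|t-X'|\le H$. If $l=0$, then $g_z=0$. If $l\ge1$, then $\rho\ge H$. In both cases $g_z\le f_z$.

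Comparing $f_z$ and $g_z$ with $(-Y_M)_+$, and using $\rho<2H$ and (7), we get
$$|h_z|\le|t-X'|+\min\{\rho,|Y_M|\}\le\tau+\min\{3H,1/\min_i\pi_i\}.$$
Lemma 5 now gives
$$\mathbb E\sup_z|(P-P_n)h_z|\le C\sqrt{M^3H/n}. \tag{10}$$

*Good plans have small $Pg_z$.* Fix $1\le j<M$, and let $D$ be the event that some bid $k>j$ clears. Outside $D$, we have $f_z=f_{z^j}$ and $g_z=0$. On $D$, we have $f_{z^j}\le S_j$ and $f_z\ge g_z$. Thus
$$f_z\ge f_{z^j}-S_j\mathbb 1_D+g_z$$
everywhere. Since $V(z^j)\le U^*$ and $P(D)\le LW_j$,
$$\kappa Pg_z\le\Delta(z)+\kappa LS_jW_j. \tag{11}$$

Define
$$\mu_l=(2^l\lambda^{M-2})^{1/(M-1)}\in[1,\lambda],\qquad\theta_l=\frac{\mu_l}{2\lambda}\le\frac12 .$$
If $l\ge1$, then $S_M>2^lH=4^M\tau\mu_l^{M-1}$. By Lemma 4, some $j<M$ has $S_jW_j<1/(M\mu_l)$. Multiplying (11) by $\theta_l$ gives
$$\kappa\theta_lPg_z\le\Delta(z)/2+\kappa L\varepsilon/2. \tag{12}$$
This also holds for $l=0$, when $g_z=0$.

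*Estimating $g_z$.* We have $g_z=Q_My_{k,l,b_M}$, where $k$ is the original label of the largest position. Define $\Xi$ as in Lemma 6, with $w_l=2^{l+1}H$ and $0\le l\le\log_2\lambda$. Since $Q_M\le w_l$,
$$(P-P_n)g_z\le\theta_lPg_z+\Xi. \tag{13}$$
The ratios in Lemma 6 are
$$w_l/\theta_l=4\lambda H\,(2^l/\lambda)^{1-1/(M-1)} .$$

For $M\ge3$, the exponent is at least $1/2$. Bounding the maximum over $k,l$ by the sum gives $\mathbb E\,\Xi\le CM\lambda H/n$.

For $M=2$, all ratios equal $4\lambda H$. By a union bound, the maximum of $m$ of the variables $\xi_{k,l}$ has mean at most $1+\ln m$. Hence $\mathbb E\,\Xi\le C\lambda H\ln(2+\log_2\lambda)/n$.

*Combining the bounds.* Insert (9), (10), (12) and (13) into (8), and move $\mathbb E\Delta(\hat z)/2$ to the left. This gives
$$\mathbb E\Delta(\hat z)\le C\Big(\varepsilon+\sqrt{M^3H/n}+\mathbb E\,\Xi\Big). \tag{14}$$

For $M=2$, we have $H=16\tau$ and $\lambda=\sqrt{n/\ln\ln n}$. The right side is then at most $C\sqrt{\ln\ln n/n}$.

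For $M\ge3$ and $\lambda=n^{1/M}/8\ge1$, we have $\lambda^2H/n=\tau2^{-M}$. The last two terms in (14) are at most $\varepsilon\sqrt{\tau M^52^{-M}}$ and $C\varepsilon M^22^{-M}$. Both are at most $C\varepsilon$, uniformly in $M$. Thus
$$\mathbb E\Delta(\hat z)\le Cn^{-1/M}/M. \tag{15}$$

### 2) The class $\max_iQ_i\le\tau\sqrt n$

Fix a plan $z$. Give the interval $[\tau,\tau\sqrt n]$ the measure $ds/s$, whose total mass is $\ell=(\ln n)/2$. Let $j(s)\ge1$ be the number of quantities that are at most $s$, and put
$$u=1+\frac{3(M+1)}\ell,\qquad\varphi(s)=\sum_{k:\,Q_k>s}b_k\min\{us,Q_k\}.$$
Integrating term by term gives
$$\int\frac{S_{j(s)}}s\,\frac{ds}s\le M+1,\qquad\int\varphi(s)\frac{ds}s\le\sum_kQ_kb_k(1+\ln u)\le1+\ln u .$$

By Markov's inequality, each of the conditions $S_{j(s)}\le us$ and $\varphi(s)\le3(1+\ln u)/\ell$ fails on a set of measure at most $\ell/3$. Choose $s$ satisfying both. Then $z^{j(s)}$ belongs to the class, and Lemma 3 gives $V(z)-V(z^{j(s)})\le\kappa L\varphi(s)$.

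For the estimation term in (8), use (7) and Lemma 5 with $\Lambda=M\tau\sqrt n$. We obtain
$$\mathbb E\Delta(\hat z)\le C\,\frac{\ln(2+M/\ln n)}{\ln n}+CM^2n^{-1/4}.$$
If $M\le n^{1/10}$, the second term is at most $C/\ln n$. Otherwise the first term is bounded below by a positive constant. Since $\Delta\le C$, in both cases
$$\mathbb E\Delta(\hat z)\le C\min\Big\{1,\frac{\ln(2+M/\ln n)}{\ln n}\Big\}. \tag{16}$$

### 3) Summation over rounds

For $M=1$ and $M=2$, summing the one-round bounds gives the theorem. For $M\ge3$, divide the rounds into three groups by the number $n$ of observations.

Rounds with $n<\max\{16,\sqrt N\}$ cost at most $C\sqrt N\le C\Phi$.

Rounds with $n\ge8^M$ occur only if $M\le\ln N$. By (15), they cost at most $CN^{1-1/M}/M=C\Phi$.

The remaining rounds have $\sqrt N\le n<8^M$. By (16), they cost at most
$$CN\min\{1,\ln(2+M/\ln N)/\ln N\}.$$
If $M>\ln N$, this is at most $C\Phi$. If $M\le\ln N$, it is at most $CN/\ln N$. In that case such rounds occur only when $N^{1/M}<64$, and then $\Phi\ge N/(64\ln N)$. ∎

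## Appendix E. Proof of Theorem 3

*(a)* For options, $X_a\ge-\sum_iQ_ib_i\ge-1$. Every plan therefore has $0\le f_z\le\tau+1$. Maximize the empirical objective over all plans. By (8) and Lemmas 2 and 5, the one-round regret is at most $C\sqrt{M\ln(2M)/n}$. Sum over $n$.

*(b) Upper bound.* A zero bid clears with probability zero, so we may set its quantity to zero. Then $\sum_iQ_i\le1/\delta$. The proof of Lemma 2 applies unchanged to the permitted portfolios. Maximize the empirical objective over their plans, and use (7), (8) and Lemma 5 with $\Lambda=1/\delta$. The one-round regret is at most $C\sqrt{M^3/(\delta n)}$. Sum over $n$.

*Lower bound.* Use Appendix A with $r=1$ and $K=M-1$. Define $\lambda_0\ge1$ by
$$\delta=\frac{1-\alpha}{8K\lambda_0^K}.$$
For $1\le\lambda\le\lambda_0$, every bid of the cascade portfolio is at least $p_K\ge\delta$. If $N\le\lambda_0^M$, the proof of (5) therefore applies unchanged.

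Otherwise take $\lambda=\lambda_0$ and $\eta=\frac12\sqrt{\lambda^M/N}\le\frac12$. Modify the last hedge as follows. On $E_{K+1}$, its unit profit in $P_\pm$ is $-1$ with probability $(1\mp\eta)/2$ and zero otherwise, independently of the prices.

Its contributions to (6) in the two markets are still opposite, so $U_++U_-\le0$. Since $q_Kp_{K+1}=2p_1$, the cascade portfolio gives
$$U_+^*\ge\kappa p_1-\kappa q_Kp_{K+1}\frac{1-\eta}2=\frac{\eta}{8K\lambda}.$$
The divergence per round is at most $\frac{16}3p_{K+1}\eta^2\le1/(6N)$, so we may take $\nu=1/2$. Lemma 1 gives regret at least
$$\frac{N\eta}{32K\lambda}=\frac{\sqrt N\,\lambda_0^{(M-2)/2}}{64K}\ge c_M\sqrt N\,\delta^{-\frac{M-2}{2M-2}}.\qquad∎$$

## References

[1] G. Chen, Y. Guo, W. Tang, Q. Guo, H. Sun, and W. Huang, "An online learning-based optimal bidding approach for FTR market participants."

[2] J. Weed, V. Perchet, and P. Rigollet, "Online learning in repeated auctions," in *Proc. Conf. Learning Theory*, 2016, pp. 1562–1583.

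[3] S. Baltaoglu, L. Tong, and Q. Zhao, "Online learning of optimal bidding strategy in repeated multi-commodity auctions," in *Advances in Neural Information Processing Systems*, 2017.

[4] S. Baltaoglu, L. Tong, and Q. Zhao, "Algorithmic bidding for virtual trading in electricity markets," *IEEE Trans. Power Syst.*, vol. 34, no. 1, pp. 535–543, 2019.

[5] L. Mones and S. Lovett, "A general stochastic optimization framework for convergence bidding," arXiv:2210.06543, 2022.

[6] A. M. Bernardelli and S. Gualandi, "Single bids and bid curves in sequential electricity auctions: A convex hull result," arXiv:2612.19783, 2026.

[7] S. Ciliberti, I. Kondor, and M. Mézard, "On the feasibility of portfolio optimization under expected shortfall," *Quantitative Finance*, vol. 7, no. 4, pp. 389–396, 2007.

[8] A. E. B. Lim, J. G. Shanthikumar, and G.-Y. Vahn, "Conditional value-at-risk in portfolio optimization: Coherent but fragile," *Oper. Res. Lett.*, vol. 39, no. 3, pp. 163–171, 2011.

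[9] D. K. Mulumudi, P. Manupriya, G. Aminian, and A. Raj, "On the generalization and robustness in conditional value-at-risk," arXiv:2602.18053, 2026.

[10] R. R. Bahadur and L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Ann. Math. Statist.*, vol. 27, no. 4, pp. 1115–1122, 1956.

[11] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *J. Banking & Finance*, vol. 26, no. 7, pp. 1443–1471, 2002.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[14] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. Conf. Learning Theory*, 2015, pp. 1260–1285.
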